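\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{braket}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb C}
\newcommand{\Num}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\Rin}{R_{\mathrm{in}}}
\newcommand{\Rout}{R_{\mathrm{out}}}
\newcommand{\vac}{\mathrm{vac}}

\title[Shallow state preparation for structured DNNF]{Shallow exact state preparation for weighted structured DNNF and tree tensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give exact, very shallow circuits for the quantum states described by weighted structured DNNF, a class that contains all matrix product states and tree tensor networks. Let the state have $n$ qubits and bond dimension $\chi$, fix $\delta\in(0,1)$, and allow ancillas and all-to-all connectivity. With unbounded fan-out and Toffoli gates, the state can be prepared in \emph{constant depth} and size $(n\chi)^{O(\log^\delta n)}$, or in depth $O(\log^\delta n)$ and size polynomial in $n\chi$. With one- and two-qubit gates, it can be prepared in polynomial size and depth $O(\log n+\log\chi\,\log^\delta n)$. This is the optimal $O(\log n)$ whenever $\chi\le 2^{\log^{1-\delta}n}$. No determinism, symmetry, injectivity or decay of correlations is assumed.
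\end{abstract}

\maketitle

\section{Introduction}

A succinct description of a quantum state is most useful if the state can also be loaded quickly. Hegeman, Lee and Laarman \cite{HLL} load any weighted d-DNNF $D$ with a circuit of linear size. Their circuit follows $D$ level by level to create a superposition of certificates, and then evaluates $D$ to erase them. General methods for tensor networks also proceed level by level. Even after balancing, there are $\Theta(\log n)$ levels. With the recent constant-depth synthesis of small unitaries \cite{NSY,Cao}, this gives depth $O(\log n)$ with fan-out gates and $O(\log n\log\chi)$ without them. These are the best bounds we know of for arbitrary tensors of large bond dimension $\chi$.

We show that the levels need not be traversed in order. The result holds for \emph{structured} DNNF, in which all products respect one tree on the variables. The weights may be arbitrary complex numbers, and the sums need not be deterministic. For every fixed $\delta>0$, such a state is prepared exactly by a constant-depth fan-out circuit of size $|D|^{O(\log^\delta n)}$. It is also prepared by a polynomial-size circuit of one- and two-qubit gates of depth $O(\log|D|\log^\delta n)$. For matrix product states of polynomial bond dimension, this lowers the depth from $\log^2n$ to $\log^{1+\delta}n$, against a lower bound of order $\log n$.

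We do not obtain constant depth and polynomial size at the same time, and we do not cover unstructured d-DNNF. The polynomials in our size bounds have large degree.

\subsection*{Structure of the paper}
After the definitions in Section~\ref{sec:defs}, we state the results in Section~\ref{sec:main} and explain the idea in Section~\ref{sec:overview}. The circuits for balanced trees are described, verified and costed in Sections~\ref{sec:alg} to~\ref{sec:complexity}. Section~\ref{sec:reduction} reduces the general case to balanced trees. Section~\ref{sec:related} covers earlier work.

\section{Definitions}\label{sec:defs}

Logarithms have base two, $n,\chi\ge2$, and $[N]=\{0,\dots,N-1\}$.

\subsection{Weighted structured DNNF}
A \emph{weighted DNNF} $D$ is an arithmetic circuit built from literals $x$ and $1-x$, sums with complex weights, and products of gates on disjoint sets of variables. We write $\var(g)$ for the variables below a gate $g$, and $|D|$ for the number of gates and wires. As in \cite{HLL}, the circuit describes the vector $S_1(D)=\sum_xD(x)\ket x$.

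A \emph{vtree} is a rooted binary tree whose leaves are the variables. The circuit is \emph{structured} \cite{PD} if it comes with a vtree such that every product has the form $g\times g'$, with $\var(g)$ below the left child and $\var(g')$ below the right child of some vtree node. Weighted ordered binary decision diagrams and sentential decision diagrams are examples.

\subsection{Tree tensor networks}
A \emph{tree tensor network} on $n$ qubits consists of a tree of maximum degree three with at most $2n$ nodes, whose $n$ leaves are the qubits, and a tensor at every node. A tensor has one index for each incident edge, and at a leaf also one for the qubit. Summing over the edge indices gives a vector. The \emph{bond dimension} $\chi$ bounds the range of the edge indices. A matrix product state is the case of a path with leaves attached.

\begin{definition}
Let $d\ge2$ be a power of two. Place an isometry $\C^d\to\C^d\otimes\C^d$ at each internal node of the complete binary tree of height $h\ge1$, and let $V:\C^d\to(\C^d)^{\otimes2^h}$ be their composition. A \emph{tree state} of height $h$ and dimension $d$ is a state $(I\otimes V)\ket\omega$, where $\ket\omega\in\C^d\otimes\C^d$ is a unit vector. Its first register is the \emph{label}, and the others are the \emph{leaves}.
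\end{definition}

Let $\ket\Omega=d^{-1/2}\sum_{a\in[d]}\ket a\ket a$. The tree state with $\omega=\Omega$ is the \emph{Choi state} of the tree.

\subsection{Circuits}
A \emph{standard circuit} uses one-qubit gates and $CX$. A \emph{fan-out circuit} may also use Toffoli gates with any number of controls, and fan-out gates
\[
\ket{b,x_1,\dots,x_m}\mapsto\ket{b,x_1\oplus b,\dots,x_m\oplus b}.
\]
The \emph{size} is the number of qubits plus the total arity of the gates. A gate of arity $m$ can be replaced by a standard circuit of size $O(m)$ and depth $O(\log m)$.

A circuit \emph{prepares} $\ket\psi$ if it maps the all-zero state exactly to $\ket\psi\ket{0\cdots0}$. Classical running times are \emph{up to complex arithmetic}: the operations $+,\times,\div,|\cdot|,\sqrt{\cdot}$ have unit cost, as in \cite{HLL}, and here so do $\exp$ and tests for zero.

We use the following theorem of Rosenthal \cite[Theorem 4.1]{Ros}.

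\begin{fact}\label{fact:ros}
Every $q$-qubit state is prepared by a fan-out circuit of constant depth and size $2^{O(q)}$.
\end{fact}

The gates of that circuit are read off from conditional amplitudes, so it can be written down in time $2^{O(q)}$.

\section{Main results}\label{sec:main}

Fix $\delta\in(0,1)$. The implied constants in this section depend only on $\delta$. Each circuit below can be described in time polynomial in its size bound, up to complex arithmetic.

\begin{theorem}\label{thm:tree}
Every tree state of height $h$ and dimension $d$ is prepared by
\begin{enumerate}
\item a fan-out circuit of depth $O(1)$ and size $(2^hd)^{O(h^\delta)}$;
\item a fan-out circuit of depth $O(h^\delta)$ and size $(2^hd)^{O(1)}$;
\item a standard circuit of depth $O(h+h^\delta\log d)$ and size $(2^hd)^{O(1)}$.
\end{enumerate}
\end{theorem}

In Section~\ref{sec:reduction}, we rewrite any tree tensor network as a tree state with $h=O(\log n)$ and $d=O(\chi^4)$. This gives the following.

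\begin{theorem}\label{thm:ttn}
Every $n$-qubit state given by a tree tensor network of bond dimension $\chi$ is prepared by
\begin{enumerate}
\item a fan-out circuit of depth $O(1)$ and size $(n\chi)^{O(\log^\delta n)}$;
\item a fan-out circuit of depth $O(\log^\delta n)$ and size $(n\chi)^{O(1)}$;
\item a standard circuit of depth $O(\log n+\log\chi\,\log^\delta n)$ and size $(n\chi)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:dnnf}
If $D$ is a weighted structured DNNF on $n$ variables and $S_1(D)$ is a state, then the bounds of Theorem~\ref{thm:ttn} hold for $S_1(D)$ with $\chi=|D|+1$.
\end{corollary}

The GHZ state has $\chi=2$ and needs standard depth $\Omega(\log n)$ by the light-cone argument. So part (3) is optimal for $\chi\le2^{\log^{1-\delta}n}$.

Unbounded Toffoli gates reduce exactly to fan-out in constant depth \cite{TT}, and fan-out reduces to measurement and feedforward \cite{BFLN}. Parts (1) and (2) therefore also hold for standard circuits with mid-circuit measurements, where the classical control computes only parities.

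\section{Construction overview}\label{sec:overview}

Cut a tree of height $kH$ into $k$ levels of \emph{blocks} of height $H$. The Choi states of all blocks can be prepared at once, and the task is to join them. Ordinary teleportation would leave a Pauli error on each cut edge, where it can no longer be reached.

Port-based teleportation \cite{IH} leaves no such error. It acts on a leaf of the parent block and on the labels of $N$ copies of the child block, and it announces which copy has become attached. The announced copy is swapped into place, and the others are unprepared.

We use this in two ways. The \emph{sequential} circuit joins the levels one after another. It takes $O(k)$ extra layers and $N$ copies of each block. The \emph{parallel} circuit gives every copy of a block its own copies of the child blocks, so that all teleportations run together. It takes $O(1)$ extra layers and up to $N^{k-1}$ copies of each block.

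In both cases, the joined tree again has a single label of dimension $d$. It can thus serve as a block in the next stage, where it counts as one level. After $r$ stages the height is $k^r$, while the exponents of $N$ have only added up.

\begin{example}
For a tree of height $100$, one parallel stage needs $N^{99}$ copies of each lowest node. Two stages with $k=10$ need about $N^9\cdot N^9=N^{18}$.
\end{example}

Two difficulties remain. First, the teleportation must have constant depth although $d$ is large. We use that $N$ maximally entangled pairs, when weakly excited, behave like $d$ independent oscillators. Teleporting $\ket a$ amounts to creating one excitation in oscillator $a$, and all oscillators can be driven at the same time.

Second, the teleportation is only approximate. However, it is symmetric under signed permutations of the basis. Its component with all ancillas restored is therefore exactly a multiple of the identity, and amplitude amplification removes the rest.

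\section{The state preparation algorithm}\label{sec:alg}

\subsection{The gadget}
The gadget $Q$ has two parameters, a real $\eta\in(0,1)$ and a power of two $N$. It acts on a $d$-dimensional input $A$ and on $d$-dimensional \emph{ports} $B_p$ for $p\in[N]$. It also uses an \emph{address} register of dimension $N$, one \emph{flag} qubit for each port, and $d$ \emph{pointer} registers. These all start at zero.

\subsubsection*{Pointers}
Let $\Gamma=\{\alpha\in\eta(\mathbb Z+i\mathbb Z):|\alpha|\le1/\eta\}$. A pointer has basis states $\ket\alpha\ket f$ for $\alpha\in\Gamma$ and $f\in\{0,1\}$, and we call $\alpha$ the \emph{value} of such a state. It has two further basis states $\ket{\underline0}$ and $\ket{\underline1}$, stored as $0\cdots00$ and $0\cdots01$. These and all unused strings have value $0$.

For $j\in\{0,1\}$, let $u_j$ be the normalization of
\[
\sum_{\alpha\in\Gamma}\bar\alpha^{\,j}e^{-|\alpha|^2/4}\ket\alpha .
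\]
Put $\sigma=\sin(\pi/10)$ and $c_j=2^{1+j/2}\sigma<1$, and define
\[
v_j=u_j\otimes\Bigl(c_j\ket0+\sqrt{1-c_j^2}\,\ket1\Bigr),\qquad w=u_0\otimes\ket0 .
\]
The map $\alpha\mapsto-\alpha$ fixes $v_0$ and $w$ and negates $v_1$, so $v_0\perp v_1$. Let $\Pi_{\mathrm{in}}$ project onto the span of $v_0,v_1$, and let $\Pi_{\mathrm{out}}$ project onto $w$. Set $\Rin=2\Pi_{\mathrm{in}}-I$ and $\Rout=I-2\Pi_{\mathrm{out}}$.

\subsubsection*{Ports}
On one port together with its flag, define for $z\in\C^d$
\begin{align*}
\ket*&=d^{-1/2}\sum_a\ket{a,1},\qquad F=I\otimes Z+2\ket*\!\bra*,\\
L(z)&=\frac d{\sqrt N}\sum_a\ket a\!\bra a\otimes\bigl(z_a\ket1\!\bra0-\bar z_a\ket0\!\bra1\bigr),\\
W(z)&=e^{L(z)/4}\,F\,e^{L(z)/2}\,F\,e^{L(z)/4}.
\end{align*}
Here $Z$ is the Pauli matrix. The operator $F$ is a reflection, which fixes $\ket*$ and all states with flag $0$. Let $\widetilde U$ apply $W(z)$ to every port, controlled on the vector $z$ of the $d$ pointer values.

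\subsubsection*{Steps}
The gadget does the following.
\begin{enumerate}
\item On input $\ket a$, set pointer $a$ to $\ket{\underline1}$ and erase $A$. On every pointer, exchange $\ket{\underline j}$ with $v_j$ for $j=0,1$.
\item Apply $\widetilde U,\Rout,\widetilde U^\dagger,\Rin,\widetilde U,\Rout,\widetilde U^\dagger,\Rin,\widetilde U$, in this order. Each reflection is applied to every pointer.
\item On every pointer, exchange $w$ with $\ket{\underline0}$. XOR into the address the numbers $p$ of all ports with flag $1$. Then flip the flag of the addressed port, and apply a Hadamard gate to each qubit of that port.
\end{enumerate}

\subsection{Joining blocks}\label{sec:join}
Let $\ket\Psi$ be a tree state of height $kH$, where $k\ge2$. Cut its tree into blocks of height $H$ on levels $0,\dots,k-1$. Let $\B$ be the set of blocks other than the root block, so that $|\B|\le2^{kH}$. Each $\beta\in\B$ hangs from one leaf of its parent block $\beta^-$.

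A \emph{copy} of $\beta\in\B$ is a set of registers holding its Choi state $(I\otimes V_\beta)\ket\Omega$. The root block has a single copy, which holds its tree state with the same vector $\omega$ as $\Psi$. Besides the copies listed below, each $\beta\in\B$ has one \emph{spare} copy.

In both circuits, the output consists of the label of the root and the leaves of the spares on level $k-1$. All other qubits are ancillas. To \emph{unprepare} a copy is to run its preparation circuit backwards.

\subsubsection*{The sequential circuit}
Each $\beta\in\B$ has $N$ copies and one gadget, whose ports are their labels. The input of the gadget is the leaf from which $\beta$ hangs, taken in the spare of $\beta^-$, or in the root copy if $\beta^-$ is the root.
\begin{enumerate}
\item Prepare all copies, including the spares.
\item For $i=1,\dots,k-1$ in turn, apply the gadgets of level $i$, and swap each addressed copy with the spare of its block.
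\item Unprepare the $N$ copies of each $\beta\in\B$. Apply Hadamard gates to all address qubits.
\end{enumerate}

\subsubsection*{The parallel circuit}
A block $\beta$ on level $i$ has one copy $(\beta,y)$ for each string $y\in[N]^i$. If $i\ge1$, it has one gadget $Q_{\beta,y}$ for each $y\in[N]^{i-1}$. The input of this gadget is the leaf of $(\beta^-,y)$ from which $\beta$ hangs. Its ports are the labels of the copies $(\beta,yp)$ for $p\in[N]$. Distinct gadgets act on disjoint registers.

For $\pi\in[N]^\B$, let $\pi[\beta]$ list the entries of $\pi$ along the path from level $1$ to $\beta$. This list is empty for the root. The copies $(\beta,\pi[\beta])$ and the gadgets $Q_{\beta,\pi[\beta^-]}$ are \emph{live} for $\pi$.

Given the contents of all address registers, there is exactly one $\pi$ such that the live gadget of each $\beta$ holds the address $\pi_\beta$. It is found by following the addresses from the root.
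\begin{enumerate}
\item Prepare all copies, including the spares, and then apply all gadgets.
\item XOR this $\pi$ into a fresh register $P$.
\item Controlled on $P=\pi$, undo every gadget that is not live. For each $\beta\in\B$, XOR $\pi_\beta$ into the address of its live gadget, and swap its live copy with its spare.
\item Unprepare all copies $(\beta,y)$ with $\beta\in\B$. Apply Hadamard gates to all qubits of $P$.
\end{enumerate}

\section{Correctness}\label{sec:correct}

We first run step (2) of the gadget with a true oscillator. Let $b$ be the annihilation operator on the space with basis $\ket0,\ket1,\dots$, and let $\Delta(\alpha)=\exp(\alpha b^\dagger-\bar\alpha b)$. Let $U$ apply $\Delta(\alpha)$, controlled on the value $\alpha$ of one pointer. Error terms refer to the norm, and their constants are absolute.

\begin{lemma}\label{lem:mode}
For $j\in\{0,1\}$,
\[
(U\Rin U^\dagger\Rout)^2\,U\,(v_j\otimes\ket0)=w\otimes\ket j+O(\eta).
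\]
\end{lemma}

\begin{proof}
Let $\varphi_j(\alpha)=(2\pi)^{-1/2}(\bar\alpha/\sqrt2)^je^{-|\alpha|^2/4}$, a unit vector in $L^2(\C)$, and put
\[
M_j=\int\varphi_0(\alpha)\varphi_j(\alpha)\Delta(\alpha)\,d^2\alpha .
\]
Recall that $\Delta(\alpha)^\dagger=\Delta(-\alpha)$ and
\[
\Delta(\alpha)\ket0=e^{-|\alpha|^2/2}\sum_l\frac{\alpha^l}{\sqrt{l!}}\ket l,
\qquad
\Delta(\alpha)\ket1=(b^\dagger-\bar\alpha)\Delta(\alpha)\ket0 .
\]
Using $\int e^{-|\alpha|^2}\bar\alpha^j\alpha^l\,d^2\alpha=\pi\,j!\,\delta_{jl}$, we obtain for $j,l\in\{0,1\}$
\begin{equation}\label{eq:weyl}
M_j\ket0=2^{-1-j/2}\ket j,\qquad M_j^\dagger\ket l=2^{-1-j/2}\delta_{jl}\ket0 .
\end{equation}
The integrands in \eqref{eq:weyl}, and those of $\int|\varphi_j|^2$, are bounded together with their gradients by a polynomial in $|\alpha|$ times $e^{-|\alpha|^2/2}$. Their Riemann sums over $\Gamma$ thus have error $O(\eta)$. Hence \eqref{eq:weyl} holds up to $O(\eta)$ with $\bra{u_0}U\ket{u_j}$ in place of $M_j$.

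Put $x=U(v_j\otimes\ket0)$, $y=w\otimes\ket j$ and $R=U\Rin U^\dagger$. By the choice of $c_j$,
\[
\Pi_{\mathrm{out}}x=\sigma y+O(\eta),\qquad U\Pi_{\mathrm{in}}U^\dagger y=\sigma x+O(\eta).
\]
So, up to $O(\eta)$, we have $\Rout x=x-2\sigma y$, $\Rout y=-y$, $Rx=x$ and $Ry=2\sigma x-y$. It follows that
\[
(R\Rout)^2x=(1-12\sigma^2+16\sigma^4)\,x+4\sigma(1-2\sigma^2)\,y+O(\eta).
\]
For $\sigma=(\sqrt5-1)/4$, the two coefficients are $0$ and $1$.
\end{proof}

Next we compare the ports with $d$ oscillators. Give each port $B_p$ a $d$-dimensional partner $C_p$. Call a port with its flag and partner a \emph{site}. On a site, we write $\Omega=d^{-1/2}\sum_a\ket{a,0}\ket a$ and $e_a=\ket*\ket a$. These $d+1$ vectors are orthonormal.

Let the oscillators have annihilation operators $b_a$, number operator $\Num=\sum_ab_a^\dagger b_a$ and vacuum $\ket\vac$. For $z\in\C^d$, write $|z|$ for the Euclidean norm, and set $b_z=\sum_a\bar z_ab_a$ and $\Delta(z)=\exp(b_z^\dagger-b_z)$.

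Define a contraction $J$ from the oscillators to the $N$ sites as follows. It maps the basis state with occupation numbers $(\nu_a)$ to the normalized symmetric state with $\nu_a$ sites in $e_a$ and the remaining sites in $\Omega$. If $\sum_a\nu_a>N$, it maps the state to zero.

\begin{lemma}\label{lem:hp}
For every $\phi$ in the domain of $\Num$,
\begin{align}
\|(\Num+1)\Delta(z)\phi\|&\le(1+|z|)^2\,\|(\Num+1)\phi\|,\label{eq:moment}\\
\|W(z)^{\otimes N}J\phi-J\Delta(z)\phi\|&\le O\bigl(d^3(1+|z|)^3N^{-1/2}\bigr)\,\|(\Num+1)\phi\|.\label{eq:hp}
\end{align}
\end{lemma}

\begin{proof}
We have $\Delta(z)^\dagger\Num\Delta(z)=\Num+b_z+b_z^\dagger+|z|^2$. Both $b_z\phi$ and $b_z^\dagger\phi$ have norm at most $|z|\,\|(\Num+1)^{1/2}\phi\|$. This proves \eqref{eq:moment}.

For \eqref{eq:hp}, write $L=L(z)$ and
\[
G=\tfrac12(L+FLF)=\sqrt{d/N}\,\sum_a\bigl(z_a\ket*\!\bra{a,0}-\bar z_a\ket{a,0}\!\bra*\bigr).
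\]
Then $W(z)=e^{L/4}e^{FLF/2}e^{L/4}$ is the symmetric product formula for $e^G$, which has error $O(\|L\|^3)$. Let $\widehat G$ denote the sum of $G$ over all sites, and use the same notation for other one-site operators. As $\|L\|\le d|z|/\sqrt N$,
\begin{equation}\label{eq:strang}
\|W(z)^{\otimes N}-e^{\widehat G}\|=O(d^3|z|^3N^{-1/2}).
\end{equation}

Let $\mathcal K$ be the span of $\Omega$ and the $e_a$. On $\mathcal K$ we have $G=G_0+G_1$, where
\[
G_0=N^{-1/2}\sum_a\bigl(z_a\ket{e_a}\!\bra\Omega-\bar z_a\ket\Omega\!\bra{e_a}\bigr).
\]
The remainder $G_1$ maps $\mathcal K$ into $\mathcal K^\perp$, annihilates $\Omega$, and has norm at most $\sqrt{d/N}\,|z|$. The $N$ terms of $\widehat G_1J\phi$ are orthogonal, because each has a different site outside $\mathcal K$. Therefore
\[
\|\widehat G_1J\phi\|\le\sqrt{d/N}\,|z|\,\|\Num^{1/2}\phi\|.
\]

Let $\kappa(l)=\sqrt{\max(0,1-l/N)}$. On a symmetric basis state with $l$ excited sites, the sum of $\ket{e_a}\!\bra\Omega$ over the sites raises $\nu_a$ with coefficient $\sqrt{(\nu_a+1)(N-l)}$. Hence
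\[
\widehat G_0J=J\bigl(b_z^\dagger\,\kappa(\Num)-\kappa(\Num)\,b_z\bigr).
\]
Since $|\kappa(l)-1|\le\sqrt{l/N}$ for all $l\ge0$, the last two displays give
\[
\bigl\|\bigl(\widehat GJ-J(b_z^\dagger-b_z)\bigr)\phi\bigr\|\le3\sqrt{d/N}\,|z|\,\|(\Num+1)\phi\|.
\]
By this bound and \eqref{eq:moment}, the derivative of $\tau\mapsto e^{(1-\tau)\widehat G}J\Delta(\tau z)\phi$ on $[0,1]$ has norm at most $3\sqrt{d/N}\,|z|(1+|z|)^2\|(\Num+1)\phi\|$. Integrating and adding \eqref{eq:strang} proves \eqref{eq:hp}.
\end{proof}

Symmetry now turns these estimates into an identity. Below, $\bra0_{\mathrm{work}}$ refers to $A$, the flags, the pointers and all helper qubits.

\begin{lemma}[Exact teleportation]\label{lem:gadget}
For $0<\varepsilon<1$, there are parameters with $1/\eta,N\le(d/\varepsilon)^{O(1)}$ and a number $\lambda$ with $|\lambda-1|\le\varepsilon$ such that, for all $a\in[d]$ and $p\in[N]$,
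\begin{equation}\label{eq:gadget}
\Bigl(\bra p_{\mathrm{address}}\bra0_{\mathrm{work}}\bra0_{B_p}\bigotimes_{q\ne p}\bra\Omega_{B_qC_q}\Bigr)\,
Q\,\ket a_A\ket0\ket\Omega^{\otimes N}
=\frac\lambda{\sqrt N}\ket a_{C_p}.
\end{equation}
\end{lemma}

\begin{proof}
After step (1), the pointers are in the state $v^{(a)}$ that has $v_1$ in position $a$ and $v_0$ elsewhere. Let $\Theta$ be the unitary of step (2). Put $\xi_c=Jb_c^\dagger\ket\vac$, which is the uniform superposition of the $N$ states with one site in $e_c$ and the others in $\Omega$. Define
\[
K_{ca}=\bigl\langle w^{\otimes d}\otimes\xi_c,\ \Theta\,(v^{(a)}\otimes\Omega^{\otimes N})\bigr\rangle .
\]
Pull the bra in \eqref{eq:gadget} back through step (3). It then asks for address $0$, pointers $w^{\otimes d}$, the state $\ket*$ on port $p$ and its flag, and $\Omega$ on all other sites. As $\Theta$ commutes with permutations of the sites, the left side of \eqref{eq:gadget} equals $N^{-1/2}\sum_cK_{ca}\ket c$.

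Fix $a$. Consider the unitary that negates the value of pointer $a$, the vector $\ket{a,0}$ of every port and flag, and the vector $\ket a$ of every partner. It commutes with $\widetilde U$, $\Rin$ and $\Rout$. It negates $v^{(a)}\otimes\Omega^{\otimes N}$, and it fixes $w^{\otimes d}\otimes\xi_c$ for $c\ne a$. So $K$ is diagonal. Permuting $[d]$ in the pointers, ports and partners at once also commutes with $\Theta$. Hence $K=\lambda I$ for some $\lambda$.

To estimate $\lambda$, run step (2) on $v^{(a)}\otimes\ket\vac$ with $U^{\otimes d}$ in place of $\widetilde U$. By Lemma~\ref{lem:mode}, this ideal run ends within $O(d\eta)$ of $w^{\otimes d}\otimes b_a^\dagger\ket\vac$. All vectors of pointer values satisfy $|z|\le\rho:=\sqrt d/\eta$. Since different $z$ are orthogonal, Lemma~\ref{lem:hp} also applies to the controlled operations, with $\rho$ in place of $|z|$. It applies to their inverses because $W(z)^\dagger=W(-z)$.

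By \eqref{eq:moment}, the ideal state $\phi$ satisfies $\|(\Num+1)\phi\|\le(1+\rho)^8$ before each of the five controlled operations. The reflections commute with $J$, and $J\ket\vac=\Omega^{\otimes N}$. Summing the five errors from \eqref{eq:hp} gives
\[
|\lambda-1|=O(d\eta)+O\bigl(d^3(1+\rho)^{11}N^{-1/2}\bigr).
\]
Take $\eta$ to be a small constant times $\varepsilon/d$, and then take $N$ large enough.
\end{proof}

\begin{lemma}\label{lem:join}
For both circuits of Section~\ref{sec:join}, the component of the final state in which all ancillas are zero is $\lambda^{|\B|}\ket\Psi$.
\end{lemma}

\begin{proof}
Project onto zero the registers that receive the final Hadamard gates. This gives $N^{-|\B|/2}$ times the sum over their earlier contents $\pi\in[N]^\B$. We compute the term of a fixed $\pi$.

In the parallel circuit, the condition $P=\pi$ is a projection on the addresses of the gadgets that are live for $\pi$, and on no other register. Every other gadget therefore cancels against its inverse. The copies whose labels were its ports are then untouched, and unpreparing them contributes a factor $1$. For each $\beta$, there remain one gadget with its address projected onto $\pi_\beta$, its $N$ copies, and the spare. The sequential circuit has this form from the start.

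For fixed $\pi$, the swaps only rename registers. The untouched spare takes the place of the addressed copy and is unprepared, again with factor $1$. The other $N-1$ copies are projected onto $(I\otimes V_\beta)\ket\Omega$. Only their labels have been acted on, and $V_\beta^\dagger V_\beta=I$, so this has the effect of the projections onto $\Omega$ in \eqref{eq:gadget}. The work registers and the label of the addressed copy are projected onto zero.

By \eqref{eq:gadget} and linearity, the net effect is to apply $\lambda N^{-1/2}V_\beta$ to the leaf from which $\beta$ hangs. Going through the levels from the top, the term of $\pi$ is $(\lambda N^{-1/2})^{|\B|}\ket\Psi$. There are $N^{|\B|}$ terms, which gives the claim.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $m=2^{kH}$ and $\varepsilon=1/(2m)$. Then $\ket\Psi$ is prepared by three uses of either circuit or its inverse, two reflections about all-zero strings, and $O(1)$ one-qubit gates.
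\end{corollary}

\begin{proof}
We have $|\lambda|^{|\B|}\ge(1-1/(2m))^m\ge1/2$. Add one ancilla, and rotate it so that its amplitude on $\ket0$ is $1/(2\lambda^{|\B|})$. The component with all ancillas zero is now $\frac12\ket\Psi$. Since $\frac12=\sin(\pi/6)$, one round of amplitude amplification \cite{BHMT} raises its amplitude to $\sin(\pi/2)=1$.
\end{proof}

\section{Complexity}\label{sec:complexity}

\begin{lemma}\label{lem:stage}
There is an absolute constant $c\ge2$ with the following property. Suppose that all tree states of height $H$ and dimension $d$ are prepared by fan-out circuits of depth $t$ and size $s$. Let $k\ge2$ and $m=2^{kH}$. Then all tree states of height $kH$ and dimension $d$ are prepared by fan-out circuits
\begin{itemize}
\item[(a)] of depth $c(t+1)$ and size $s(dm)^{ck}$, and
\item[(b)] of depth $c(t+k)$ and size $s(dm)^c$.
\end{itemize}
If the given circuits are standard, then \textup{(b)} holds for standard circuits with depth $c\,(t+k\log(dm)+\log s)$.
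\end{lemma}

\begin{proof}
With $\varepsilon=1/(2m)$ we have $N=(dm)^{O(1)}$. By Appendix~\ref{app:gates}, a gadget and its controlled inverse have constant depth and size $(dm)^{O(1)}$. A swap with an addressed copy has constant depth and size polynomial in the number of qubits involved. All copies are prepared in parallel, and likewise unprepared.

The parallel circuit has $O(mN^k)$ copies and gadgets. Let $\beta$ be on level $i$, and let $y\in[N]^i$. The statement $\pi[\beta]=y$ says that $i$ specific address registers hold specific values, so it is a conjunction of literals. Each bit of $\pi_\beta$ is an XOR of such conjunctions. Hence $\pi$ is computed in constant depth and size $(mN^k)^{O(1)}$. Whether a copy or gadget is live is a conjunction of literals of $P$. Corollary~\ref{cor:exact} now gives (a).

The sequential circuit has $O(mN)$ copies, and its step (2) has depth $O(k)$ and size $(dm)^{O(1)}$. This gives (b). With standard gates, step (2) has depth $O(k\log(dm))$, and the two reflections have depth $O(\log s+\log(dm))$.
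\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
A tree state of height $1$ has $3\log d$ qubits. By Fact~\ref{fact:ros}, it is prepared in size $d^{O(1)}$, with fan-out depth $O(1)$ or standard depth $O(\log d)$. So let $h\ge2$. We may increase the height of a tree by appending isometries $\ket a\mapsto\ket a\ket0$, since the new leaves are ancillas in the zero state.

For (1) and (2), put $r=\lceil1/\delta\rceil$ and $k=\lceil h^{1/r}\rceil=O(h^\delta)$. Pad the height to $k^r\le2^rh$. Then $m=2^{O(h)}$ at every stage. Applying Lemma~\ref{lem:stage}(a) $r$ times gives depth $O(1)$ and size $(2^hd)^{O(k)}$. Applying (b) $r$ times gives depth $O(k)$ and size $(2^hd)^{O(1)}$.

For (3), suppose first that $h<\log d\,\log h$. Apply (2) with $\delta/2$, and expand the gates into standard ones. The depth is $O(h^{\delta/2}(h+\log d))=O(h^\delta\log d)$.

Now suppose that $h\ge\log d\,\log h$. Choose a constant $k\ge2c$ with $k^\delta\ge c$, and pad the height to a power $k^r\le kh$. Apply the standard version of (b) $r$ times. The size $s_j$ and depth $t_j$ at height $k^j$ satisfy
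\[
\log s_j=O\bigl(k^j+(j+1)\log d\bigr),\qquad
t_j\le c\,t_{j-1}+O\bigl(k^j+(j+1)\log d\bigr).
\]
As $r=O(\log h)$, we get $\log s_r=O(h)$. Both $\sum_j(c/k)^j$ and $\sum_j(j+1)c^{-j}$ converge, so
\[
t_r=O(k^r+c^r\log d)=O(h+h^\delta\log d).
\]

All gates have been given explicitly, except for the rotation in Corollary~\ref{cor:exact}, which depends on $\lambda$. Appendix~\ref{app:lambda} computes $\lambda$ in polynomial time.
\end{proof}

\section{Preparing \texorpdfstring{$S_1(D)$}{S1(D)}}\label{sec:reduction}

The two reductions in this section are known in substance. We include proofs to fix the parameters.

\begin{lemma}\label{lem:balance}
Let $\ket\psi$ be an $n$-qubit state given by a tree tensor network of bond dimension $\chi$. In polynomial time up to complex arithmetic, one can find a tree state of height $O(\log n)$ and dimension at most $2\chi^4$ that equals $\ket\psi\ket{0\cdots0}$, up to the order of the qubits.
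\end{lemma}

\begin{proof}
Split the network recursively into connected pieces, cutting one edge at a time, until only single nodes remain. The boundary of a piece is the set of edges that leave it.

If a piece has at most three boundary edges, cut an edge that leaves at most $5/6$ of its nodes on either side. Such an edge exists because degrees are at most three. If a piece has four boundary edges, the subtree spanned by them has two branching nodes. Cut an edge between these, which leaves two pieces with three boundary edges each. Thus no piece has more than four boundary edges, and the recursion has depth $O(\log n)$.

Contracting a piece $X$ gives a linear map $T_X$ from its boundary space, of dimension at most $\chi^4$, to the space of its qubits. If $X$ splits into $Y$ and $Y'$, then $T_X=(T_Y\otimes T_{Y'})M_X$, where the matrix $M_X$ sums over the index of the cut edge.

We factor $T_X=E_XR_X$ with $E_X$ an isometry, starting from the smallest pieces. For a single node, $E_X$ is the identity on $\C$ or $\C^2$. Otherwise, Gram--Schmidt gives
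\[
(R_Y\otimes R_{Y'})M_X=V_XR_X,
\]
where $V_X$ is an isometry with at most $\chi^4$ columns. Set $E_X=(E_Y\otimes E_{Y'})V_X$. Only the small matrices $V_X$ and $R_X$ are computed.

For the whole network, $T_X=\ket\psi$, so $R_X$ is a unit vector. Let $d$ be the least power of two with $d\ge\chi^4$. Extend each $V_X$ to an isometry $\C^d\to\C^d\otimes\C^d$, and pad short branches with $\ket a\mapsto\ket a\ket0$. Take $\ket\omega$ to be the tensor product of $\ket0$ and that unit vector.
\end{proof}

\begin{lemma}\label{lem:dnnf}
A weighted structured DNNF $D$ can be turned into a tree tensor network for $S_1(D)$ of bond dimension $|D|+1$, in polynomial time up to complex arithmetic.
\end{lemma}

\begin{proof}
For a vtree node $v$, let $\mathcal F_v$ consist of the constant $1$ and all gates whose variables lie below $v$. Let $v$ have children $l$ and $r$. We claim that each $g\in\mathcal F_v$ is a linear combination of products $ff'$ with $f\in\mathcal F_l$ and $f'\in\mathcal F_r$.

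If $g$ lies in $\mathcal F_l$ or $\mathcal F_r$, multiply it by $1$. Otherwise $g$ has variables below both children. If it is a product, then it splits at $v$ and already has the required form. If it is a sum, expand its inputs by induction.

Index the edge above $v$ by $\mathcal F_v$, and let the tensor at $v$ hold the coefficients of these expansions. At the root, keep only the expansion of the output gate. At a leaf $v$, list the two values of each member of $\mathcal F_v$. The network contracts to $S_1(D)$.
\end{proof}

Theorem~\ref{thm:ttn} follows from Theorem~\ref{thm:tree} and Lemma~\ref{lem:balance}. Lemma~\ref{lem:dnnf} then gives Corollary~\ref{cor:dnnf}.

\section{Related work}\label{sec:related}

\subsection{Weighted d-DNNF}
The circuits of \cite{HLL} have size $O(|D|)$ and depth $O(\operatorname{depth}(D)\log|D|)$. They require determinism but no vtree, whereas ours require a vtree but no determinism. Their circuits are far smaller than ours. Ours gain in depth because they never evaluate $D$ on a basis state. The correspondence in Lemma~\ref{lem:dnnf} is due to Quist et al.; see the discussion in \cite[Section 9]{HLL}.

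\subsection{Tensor network states}
Matrix product states can be generated one site at a time \cite{Schoen}. Tree-based schemes make the depth logarithmic in $n$ \cite{MC,Murota}. In the exact scheme of Murota et al.\ \cite{Murota}, the depth is polynomial in $\chi$.

Smaller depths are known under further assumptions. Malz et al.\ \cite{Malz} use measurements to prepare translation-invariant states of fixed bond dimension to error $\epsilon$ in depth $O(\log\log(n/\epsilon))$. Smith et al.\ \cite{Smith} reach constant depth for tensors through which teleportation errors can be pushed. Theorem~\ref{thm:ttn} needs neither assumption, but uses many more ancillas.

Nehoran, Slote and Yuen \cite{NSY} implement every $d$-dimensional unitary in constant fan-out depth. Cao \cite[Theorem 6]{Cao} does so exactly, with width $O(d^2\log^2d)$. Applying this at each node of the tree in Lemma~\ref{lem:balance} gives the baseline quoted in the introduction. Folkertsma and Speelman \cite{FS} study the compression of general circuits to a fixed fan-out depth, and obtain polynomial width for constant $T$-depth. Our recursion uses a special feature of trees: a block of any height has only one small input.

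\subsection{Sources of the technique}
Port-based teleportation, and its use to run an operation stored in Choi states, are due to Ishizaka and Hiroshima \cite{IH}. Nested teleportations with separate resources for every port appear in \cite{BCG}. Strelchuk, Subramanian and Weisz \cite{SSW} proposed port-based teleportation for depth reduction and implemented it in depth $O(\sqrt d)$. Anshu and Nguyen \cite{AN} used it to implement unitaries in depth polylogarithmic in $d$.

Our use of $d$ oscillators in parallel was prompted by the continuous-variable approach of \cite{NSY}. Lemma~\ref{lem:hp} is a quantitative Holstein--Primakoff approximation \cite{HP}, and Lemma~\ref{lem:mode} is an instance of oblivious amplitude amplification \cite{BCCKS}. Splitting a length $h$ into $r$ stages of $h^{1/r}$ pieces follows Nepomnja\v s\v ci\u\i\ \cite{Nep}. The contributions here are the constant-depth gadget with the exact identity \eqref{eq:gadget}, and its recursive use on the height of a tree.

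\appendix

\section{Implementing the gates}\label{app:gates}

Each of the following has an exact constant-depth fan-out circuit that restores its helper qubits. The methods are standard; see \cite{HS}.

\begin{enumerate}
\item \emph{An XOR of conjunctions.} Copy the inputs by fan-out and compute the conjunctions by Toffoli gates. Add them into the target with a parity gate, which is a fan-out gate conjugated by Hadamard gates. Then uncompute.

\item \emph{A reflection $I-2\ket\phi\!\bra\phi$ on $q$ qubits, in size $2^{O(q)}$.} Conjugate the sign flip of the all-zero string by the circuit of Fact~\ref{fact:ros}. The choice $\phi=(x-y)/\sqrt2$ exchanges two orthonormal vectors $x$ and $y$.

\item \emph{A controlled constant-depth circuit.} Give each gate its own copy of the control. For a fan-out gate, first compute the conjunction of its two controls.

\item \emph{A swap of $y$ with one of $x_1,x_2,\dots$.} Let exactly one selector bit $s_j$ be $1$. XOR $\bigoplus_js_jx_j$ into $y$, then XOR $s_jy$ into each $x_j$, and repeat the first step.

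\item \emph{One of several $SU(2)$ gates, chosen by selector bits.} Write each gate as three $Z$-rotations separated by two Hadamard gates. Each of the three groups of controlled rotations is diagonal, so it can be applied in parallel to fanned-out copies of the target.
\end{enumerate}

In the gadget, the pointer exchanges and the reflections $\Rin$, $\Rout$ and $F$ use (2). The operations on the input and the address use (1) and (3).

For a factor $e^{\pm L(z)/4}$ or $e^{\pm L(z)/2}$, each port computes one selector bit for every pair $(a,\alpha)\in[d]\times\Gamma$. The bit says that the port holds $a$ and that pointer $a$ has value $\alpha$. The port then rotates its flag by (5) and erases the selectors. All ports do this at once, using fanned-out copies of the pointers.

So $Q$ has constant depth and size polynomial in $d$, $N$ and $1/\eta$.

\section{Computing the amplitude}\label{app:lambda}

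\begin{lemma}
The number $\lambda$ of Lemma~\ref{lem:gadget} can be computed in time polynomial in $d$, $N$ and $1/\eta$, up to complex arithmetic.
\end{lemma}

\begin{proof}
We have $\lambda=K_{00}$. Sum over the pointer values $z^1,\dots,z^5\in\Gamma^d$ at the five controlled operations. Let $\zeta_a=(z^1_a,\dots,z^5_a)$, and put
\[
Y=W(z^5)W(-z^4)W(z^3)W(-z^2)W(z^1).
\]
Since the reflections act on each pointer separately,
\[
\lambda=\sqrt N\sum_{\zeta_0,\dots,\zeta_{d-1}\in\Gamma^5}\mu_1(\zeta_0)\prod_{a\ge1}\mu_0(\zeta_a)\;f^{N-1}g .
\]
Here $\mu_j(\zeta)$ is the amplitude for one pointer to pass from $v_j$ to $w$ through the values $\zeta$, which can be tabulated directly. The other factors are
\[
f=\bra\Omega Y\ket\Omega=d^{-1}\tr\bigl((I\otimes\ket0\!\bra0)Y\bigr),\qquad
g=\bra{e_0}Y\ket\Omega=d^{-1/2}\bra*Y\ket{0,0}.
\]

Call an operator \emph{simple} if it has the form $\sum_a\ket a\!\bra a\otimes E(\zeta_a)$ for a known matrix-valued function $E$. Products of simple operators are simple. Expand the ten occurrences of $F=I\otimes Z+2\ket*\!\bra*$ in $Y$. This writes $Y$ as a sum of $2^{10}$ products in which simple operators alternate with $\ket*\!\bra*$.

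For simple $M$, both $\tr M$ and $\bra*M\ket*$ have the form $\sum_a\theta(\zeta_a)$ for a known function $\theta$, while $\bra*M\ket{0,0}$ depends only on $\zeta_0$. Hence, for fixed $\zeta_0$, both $f$ and $g$ are polynomials of constant degree in a constant number of sums $y_l=\sum_{a\ge1}\theta_l(\zeta_a)$. So $f^{N-1}g$ has degree $O(N)$ in the $y_l$, and it has $N^{O(1)}$ monomials.

It remains to compute the moments
\[
\sum_{\zeta_1,\dots,\zeta_{d-1}}\ \prod_{a\ge1}\mu_0(\zeta_a)\prod_ly_l^{\,i_l}
\]
of total degree $O(N)$. Include the indices $a$ one at a time. By the binomial theorem, each new moment is an explicit linear combination of the previous ones, so the table is filled in polynomial time. Finally, sum over $\zeta_0$.
\end{proof}

\end{document}
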